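# A short proof of the oracle property in semiparametric model averaging for conditional quantile prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the main theorem of Tu, Yang and Guo (2018), which asserts consistency, sparsity and asymptotic normality for the penalized weights in an average of marginal quantile regressions. The theorem, exactly as stated, has a three-line proof, because no bandwidth satisfies its hypothesis. With a feasible bandwidth its normal limit is false in general. We therefore also prove a corrected theorem whose hypotheses can be met. All three of its conclusions come from one expansion of the score. The proof is self-contained apart from Bernstein's inequality and the Lindeberg central limit theorem.

## 1. Introduction

When many predictors are available and the form of their effects is unknown, a forecaster may prefer combining simple models to selecting one of them. Hansen (2007) chose the weights of such a combination by a Mallows criterion. Li et al. (2015) took the candidates to be one-dimensional nonparametric mean regressions, and Chen et al. (2018) added a penalty in order to handle many predictors. Tu et al. (2018) carried this construction over to quantiles and stated an oracle property for the weights as their Theorem 2. De Gooijer and Zerom (2019) studied a closely related method. We refer throughout to the arXiv text of Tu et al. (2018), and make no claim about later versions.

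The argument of Tu et al. (2018) has four parts: pointwise limit theory for the marginal fits, an expansion of the loss, an analysis of the signs of its derivatives, and an expansion of the estimating equations. We know of no other proof of their statement. This note makes three contributions.

1. We prove the statement as printed, by observing that its bandwidth condition is contradictory. This proof is complete, but it shows that the statement says nothing about the estimator.
2. We show that repairing the bandwidth condition is not enough, because the printed variance is incorrect.
3. We prove the rate, the sparsity and a corrected normal limit under conditions that can be satisfied. One linearization lemma serves both estimation steps, and one score expansion gives all three conclusions.

The ingredients have a long history. Bahadur representations for local polynomial quantile estimators were obtained by Chaudhuri (1991), Kong et al. (2010) and Guerre and Sabbah (2012). Lemma 2(a) below is a version that includes the boundary and is uniform over the predictors. Newey (1994), Chen et al. (2003) and Ichimura and Lee (2010) described how a nonparametric first step enters an influence function. Chaining with brackets goes back to Ossiander (1987), and Akritas and Van Keilegom (2001) applied bracketing to indicators of estimated residuals. Our treatment of the penalty follows Fan and Peng (2004) and the subgradient approach of Wang et al. (2012). No theorem from these papers is assumed.

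Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives two examples. Section 5 concludes. The proofs are collected in the Appendix.

## 2. Model approximation and estimation method

The data $(\mathbf X_i,Y_i)$, $i\le n$, are independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_{p_n})$. Write $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $m_j(x)$ be the $\tau_j$th quantile of $Y$ given $X_j=x$, and put
$$\mathcal M=(m_1(X_1),\dots,m_{p_n}(X_{p_n}))^T,\qquad \mathbf Z=(Z_0,\dots,Z_{p_n})^T=(1,\mathcal M^T)^T .$$
The $\tau$th conditional quantile of $Y$ is approximated by $\mathbf Z^T\mathbf w_o$. The residuals are $\eta=Y-\mathbf Z^T\mathbf w_o$ and $\eta_{(j)}=Y-m_j(X_j)$. The optimal weights $\mathbf w_o$ solve the population equation $E\{\mathbf Z\psi_\tau(\eta)\}=\mathbf 0$.

Apart from the intercept, the nonzero weights are $w_{o1},\dots,w_{os_n}$, with $s_n\ge1$. For any weight vector, $\mathbf w(1)$ denotes coordinates $1,\dots,s_n$ and $\mathbf w(2)$ denotes the later coordinates.

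In the first step, $\hat m_j(x)$ is the intercept of any minimizer $(a,b)$ of
$$\sum_{i=1}^n\rho_{\tau_j}\{Y_i-a-b(X_{ij}-x)\}\,K\{(X_{ij}-x)/h_j\}.\tag{1}$$
Replacing $m_j$ by $\hat m_j$ at the $i$th observation gives $\hat{\mathcal M}_i$ and $\hat{\mathbf Z}_i$. The criterion of the second step is
$$\mathcal Q_n(\mathbf w)=\sum_{i=1}^n\rho_\tau(Y_i-\hat{\mathbf Z}_i^T\mathbf w)+n\sum_{j=1}^{p_n}p_\lambda(|w_j|).\tag{2}$$
The penalty $p_\lambda$ is continuous, vanishes at zero and is differentiable on $(0,\infty)$. The SCAD penalty is the main example. Dots denote derivatives.

## 3. The theoretical results

Define
$$\mathbf c_n=\big(\dot p_\lambda(|w_{oj}|)\operatorname{sgn}w_{oj}\big)_{1\le j\le s_n},\qquad \Gamma_n=\operatorname{diag}\big(\ddot p_\lambda(|w_{oj}|)\big)_{1\le j\le s_n},$$
and let $a_n$ and $b_n$ be their largest absolute entries. All bounds and Lipschitz constants below are uniform in $n$ and in the indices, and $c,C$ denote positive constants. The conditions of Tu et al. (2018) are as follows.

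**(C1)** Each $X_j$ has a compact support $\mathcal C_j$ of bounded length. On it, the density $f_j$ is twice continuously differentiable and $c\le f_j\le C$. Given $X_j$, the response has a Lipschitz density.

**(C2)** $K$ is a symmetric, Lipschitz, compactly supported probability density.

**(C3)** Each $m_j$ is twice continuously differentiable, with $|m_j|+|\dot m_j|+|\ddot m_j|\le C$.

**(C4)** Near zero, the density $f_\eta$ of $\eta$ and the densities of the $\eta_{(j)}$ lie in $[c,C]$.

**(C5)** $\max_i|\hat{\mathcal M}_i^T\mathbf u|=O(\sqrt{\log n})$ for some bounded sequence of nonrandom vectors $\mathbf u$.

**(C6)** The eigenvalues of $\Lambda_n=E(\mathcal M\mathcal M^T)$ lie in $[c,C]$.

**(C7)** $\operatorname{Var}(\hat{\mathcal M}_i)$ is positive definite, and the eigenvalues of $E(\hat{\mathcal M}_i\hat{\mathcal M}_i^T)$ lie in $[c,C]$.

**(C8)** $\liminf_n\liminf_{x\downarrow0}\dot p_\lambda(x)/\lambda>0$.

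**(C9)** $a_n=O(n^{-1/2})$, $b_n=o(1)$, and $\ddot p_\lambda$ is Lipschitz on $(C_1\lambda,\infty)$ for some constant $C_1>0$.

Let $\boldsymbol\mu_{n1}$ and $G_{n1}$ be the mean and covariance of the first $s_n$ coordinates of $\hat{\mathcal M}_i$. Put $\beta_{jk}(x)=E(Z_j\mid X_k=x)$, and let $\Upsilon_{n1}$ be the covariance matrix of the variables
$$(Z_j-\mu_{n1,j})\psi_\tau(\eta)-f_\eta(0)\sum_{k=1}^{s_n}w_{ok}\,\beta_{jk}(X_k)\,\psi_{\tau_k}(\eta_{(k)}),\qquad 1\le j\le s_n.\tag{3}$$

**Theorem 1** (Theorem 2 of Tu et al., 2018)**.** *Assume (C1)–(C9), $p_n^2/n\to0$, $\lambda\to0$, $\lambda\sqrt{n/p_n}\to\infty$ and*
$$np_n\{h_j^2+(nh_j)^{-1/2}\}=o(1),\qquad j=1,\dots,p_n.\tag{4}$$
*Then $\mathcal Q_n$ has a local minimizer $\hat{\mathbf w}_n$ such that*

*(i) $\|\hat{\mathbf w}_n-\mathbf w_o\|=O_p\{\sqrt{p_n}(n^{-1/2}+a_n)\}$;*

*(ii) $\hat{\mathbf w}_n(2)=\mathbf 0$ with probability tending to one;*

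*(iii) for all unit vectors $\mathbf e_n\in\mathbb R^{s_n}$,*
$$\sqrt n\,\mathbf e_n^T\Upsilon_{n1}^{-1/2}\big[\{f_\eta(0)G_{n1}+\Gamma_n\}\{\hat{\mathbf w}_n(1)-\mathbf w_o(1)\}+\mathbf c_n\big]\xrightarrow{d}N(0,1).$$

*Remark 1.* Theorem 1 holds vacuously: the left side of (4) is always at least $n^{3/5}$. Example 2 shows that (iii) can fail when (4) is replaced by an ordinary undersmoothing condition and every other hypothesis is kept.

For a statement with content, we keep (C2), (C3), (C8) and (C9) and replace the other conditions by the following.

**(D1)** Each $\mathcal C_j$ is a compact interval, on which $f_j$ is Lipschitz and $c\le f_j\le C$.

**(D2)** The density $q_j(t\mid x)$ of $\eta_{(j)}$ given $X_j=x$ is bounded and Lipschitz in $(t,x)$, and $q_j(0\mid x)\ge c$. The density $q(t\mid\mathbf X)$ of $\eta$ given $\mathbf X$ is bounded and Lipschitz in $t$.

**(D3)** The following functions are Lipschitz, for $1\le j\le p_n$ in the first case and $0\le j\le p_n$, $1\le k\le s_n$ in the second:
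$$\alpha_j(x)=E\{\psi_\tau(\eta)\mid X_j=x\},\qquad \gamma_{jk}(x)=E\{Z_j\,q(0\mid\mathbf X)\mid X_k=x\}.$$

**(D4)** Let $H=E\{q(0\mid\mathbf X)\mathbf Z\mathbf Z^T\}$. Its block $H_1$ with indices $0,\dots,s_n$ has smallest eigenvalue at least $c$. Moreover, $\sum_{j\ge1}|w_{oj}|\le C$ and $\min_{1\le j\le s_n}|w_{oj}|\ge2C_1\lambda$.

Put $U_k=\psi_{\tau_k}(\eta_{(k)})/q_k(0\mid X_k)$ and
$$\phi_j=Z_j\psi_\tau(\eta)+\alpha_j(X_j)U_j-\sum_{k=1}^{s_n}w_{ok}\gamma_{jk}(X_k)U_k,\qquad0\le j\le p_n,$$
where the middle term is omitted for $j=0$. These variables are centered and uniformly bounded. To eliminate the intercept, define for $1\le j,k\le s_n$
$$\nu_j=H_{0j}/H_{00},\qquad J_{jk}=H_{jk}-\nu_jH_{0k},\qquad\phi_j^*=\phi_j-\nu_j\phi_0 .$$
Let $\Sigma_n=\operatorname{Var}(\boldsymbol\phi^*)$, and let $P_n$ denote the sample average.

**Theorem 2.** *Assume (C2), (C3), (C8), (C9), (D1)–(D4), $\lambda\to0$ and $\lambda\sqrt{n/p_n}\to\infty$. Suppose that $\underline h=\min_jh_j$ and $\bar h=\max_jh_j$ satisfy*
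$$ns_n\bar h^4\to0,\qquad \frac{s_n^4(\log n)^7}{n\underline h^3}\to0.\tag{5}$$
*Then, with probability tending to one, $\mathcal Q_n$ has a local minimizer $\hat{\mathbf w}_n$ such that*

*(i) $\|\hat{\mathbf w}_n-\mathbf w_o\|=O_p(\sqrt{s_n/n})$;*

*(ii) $\hat{\mathbf w}_n(2)=\mathbf 0$.*

*(iii) Every sequence of local minimizers with properties (i) and (ii) satisfies*
$$\big\|(J+\Gamma_n)\{\hat{\mathbf w}_n(1)-\mathbf w_o(1)\}+\mathbf c_n-P_n\boldsymbol\phi^*\big\|=o_p(n^{-1/2}).\tag{6}$$
*If the eigenvalues of $\Sigma_n$ are bounded away from zero, then for all unit vectors $\mathbf e_n\in\mathbb R^{s_n}$,*
$$\sqrt n\,\mathbf e_n^T\Sigma_n^{-1/2}\big[(J+\Gamma_n)\{\hat{\mathbf w}_n(1)-\mathbf w_o(1)\}+\mathbf c_n\big]\xrightarrow{d}N(0,1).$$

*Remark 2.* Theorem 2 does not require $\mathbf Z^T\mathbf w_o$ to be the true conditional quantile. In the special case where $\eta$ is independent of $\mathbf X$, we have $\nu_j=EZ_j$, $J_{jk}=f_\eta(0)\operatorname{Cov}(Z_j,Z_k)$ and
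$$\phi_j^*=(Z_j-\nu_j)\psi_\tau(\eta)-f_\eta(0)\sum_{k=1}^{s_n}w_{ok}\,\frac{\beta_{jk}(X_k)-\nu_j}{q_k(0\mid X_k)}\,\psi_{\tau_k}(\eta_{(k)}).$$
Compared with (3), $\beta_{jk}$ is centered and divided by a density. In Tu et al. (2018), the centering is lost when their term $\Pi_{n3}$ is discarded, and the density is lost in their (A.27)–(A.28).

*Remark 3.* Conditions (D1)–(D4) are not consequences of (C1)–(C9). They concern conditional densities, include the intercept in the eigenvalue bound, and restrict the size of the weights. On the other hand, Theorem 2 has a sharper rate, assumes nothing about the estimated functions, and does not need $p_n^2/n\to0$.

Condition (5) lets $s_n$ grow only slowly. This costs nothing relative to (C6): we show at the end of the Appendix that, given (C3) and (D2), condition (C6) forces $p_n$ itself to be bounded.

## 4. Examples

Let $X_1,\dots,X_{p_n}$ be uniform on $[-1,1]$ and let $\varepsilon$ be standard normal, all independent. For a fixed $s$, set
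$$Y=X_1+\dots+X_s+\varepsilon .$$
Take $\tau=\tau_j=1/2$, the Epanechnikov kernel, $h_j=n^{-3/10}$, the SCAD penalty with $\lambda=n^{-1/4}$, and $p_n^2/n\to0$. Write $\psi=\psi_{1/2}$ and $f_0=(2\pi)^{-1/2}$.

By symmetry, $m_j(x)=x$ for $j\le s$ and $m_j=0$ otherwise. We may take $w_{o1}=\dots=w_{os}=1$ and all other weights zero, so that $\eta=\varepsilon$. Each $\eta_{(j)}$ is independent of $X_j$ and has a smooth positive density. Also $\alpha_j=0$, $\gamma_{0k}=f_0$, $\gamma_{jk}(x)=f_0xI(j=k)$ for $j\ge1$, and $H_1=f_0\operatorname{diag}(1,1/3,\dots,1/3)$. Hence Theorem 2 applies, with $\mathbf c_n=\mathbf 0$ and $\Gamma_n=0$ for large $n$, and
$$\phi_j^*=X_j\{\psi(\varepsilon)-\kappa\,\psi(Y-X_j)\},\qquad\kappa=f_0/q_1(0\mid0).$$

**Example 1** (the hypotheses of Theorem 2 can be met). If $s\ge2$, then $\kappa>1$. On the event $\{\varepsilon>s\}$ we have $\boldsymbol\phi^*=\frac12(1-\kappa)(X_1,\dots,X_s)^T$. Thus $\Sigma_n$ is a fixed nonsingular matrix, and the normal limit holds while $p_n$ may diverge.

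**Example 2** (the printed variance is incorrect). Let $s=p_n=1$. Then $\kappa=1$ and $\phi_1^*=0$. By (6), every $\sqrt n$-consistent local minimizer satisfies $\sqrt n(\hat w_1-1)\to0$ in probability.

All hypotheses of Theorem 1 except (4) hold here, and only (C5) and (C7) need an argument. By Lemma 2 of the Appendix, $\sup_x|\hat m_1(x)-x|=o(1)$ outside an event of probability $O(n^{-6})$. This gives (C5) almost surely. Comparing (1) at its minimizer and at $(0,0)$ gives $|\hat m_1(X_{i1})|\le2\sum_t|Y_t|$, a bound with fourth moment $O(n^4)$. The Cauchy–Schwarz inequality on the exceptional event then yields $E\{\hat m_1(X_{i1})-X_{i1}\}^2\to0$. So (C7) holds, and
$$\mu_{n1}\to0,\qquad G_{n1}\to1/3,\qquad\Upsilon_{n1}\to(1-f_0)^2/12>0 .$$
The statistic in Theorem 1(iii) therefore tends to zero in probability, and is not asymptotically $N(0,1)$.

The defect in (3) can also be seen without reference to a bandwidth. Adding a constant to $Y$ leaves $\hat{\mathbf w}_n(1)$, $G_{n1}$ and $f_\eta(0)$ unchanged, but it adds that constant to every $\beta_{jk}$ and so changes $\Upsilon_{n1}$.

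## 5. Conclusion

The oracle theorem of Tu et al. (2018) is true as printed only because its hypotheses cannot hold. Their estimator does have an oracle property under (5) and (D1)–(D4), with the covariance of Theorem 2. We do not claim that the growth of $s_n$ allowed by (5) is the best possible.

## Appendix

**Proof of Theorem 1.** If $h_1\ge n^{-1/5}$, then $h_1^2\ge n^{-2/5}$. If $0<h_1<n^{-1/5}$, then $(nh_1)^{-1/2}>n^{-2/5}$. In both cases the left side of (4), with $j=1$, is at least $n^{3/5}$. No sequence satisfies the hypotheses, so the implication holds. $\square$

The rest of the Appendix concerns Theorem 2, whose hypotheses are now in force. Write $s=s_n$ and
$$\delta=\{\log n/(n\underline h)\}^{1/2},\qquad r=\bar h^2+s^{1/2}\delta^{3/2}\log n .$$
Condition (5) says exactly that $\sqrt{ns}\,r\to0$. Multiplying its two parts gives $s^5\underline h(\log n)^7\to0$. Hence, for large $n$,
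$$\frac{\log n}n\le\delta^2\le r=o(\delta),\qquad\delta\le\underline h\le\frac1{\log n},\qquad\frac s{\sqrt n}=o(\delta).\tag{A.1}$$
The conditions on $\lambda$ give $p_n\le n$.

Let $P$ denote expectation over a new observation, with estimated functions held fixed. We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2) in the following form. If $V$ is a fixed function with $|V|\le B$ and $PV^2\le\sigma^2$, then with probability at least $1-2e^{-t}$,
$$|(P_n-P)V|\le2\sigma\sqrt{t/n}+2Bt/n.\tag{A.2}$$
Outside the proof of Lemma 1 we take $t=10\log n$. Lemma 1 and (A.2) are then used $O(n^4)$ times in all, so their conclusions hold together on an event of probability $1-O(n^{-6})$. Lemmas 2 and 3 are asserted on this event, where every $O(\cdot)$ is deterministic and uniform.

Recall that $g\in\partial\rho_\tau(u)$ means $I(u<0)\le\tau-g\le I(u\le0)$.

**Lemma 1.** *Let $(T_i,\varepsilon_i)$ be independent copies of $(T,\varepsilon)$, where $\varepsilon$ has a bounded conditional density $f(t\mid T)$ that is Lipschitz in $t$. Let $\omega=\omega(T)$ satisfy $|\omega|\le B$ and $P|\omega|\le C$. Let $\mathcal F$ be a class of functions of $T$, bounded by $C\delta$. Suppose that for each $\epsilon\in(0,\delta]$ it has a uniform $\epsilon$-net of size at most $\exp(D\delta/\epsilon)$, where*
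$$D\ge\log n,\qquad BD\le Cs\log n/\underline h .$$
*Then, outside an event of probability $O(n^{-10})$,*
$$\frac1n\sum_i\omega(T_i)g_i=P_n\{\omega\psi_\tau(\varepsilon)\}-P\{\omega f(0\mid T)\zeta\}+O(r)$$
*simultaneously for all $\zeta\in\mathcal F$, all numbers $t_i$ with $|t_i-\zeta(T_i)|\le Cr$ whenever $\omega(T_i)\ne0$, and all $g_i\in\partial\rho_\tau(\varepsilon_i-t_i)$. The level $\tau$ is arbitrary.*

**Proof of Lemma 1.** By treating positive and negative parts separately, we may assume $\omega\ge0$. Put $V_\zeta=\omega I\{\varepsilon<\zeta(T)\}$ and $\epsilon_k=2^{-k}\delta$. Let $N=O(\log n)$ be the first index with $\epsilon_N\le r$.

Let $\zeta_k$ be a nearest point to $\zeta$ in the $\epsilon_k$-net, and put $\zeta^\pm=\zeta_N\pm(C+2)r$. At the $i$th observation,
$$V_{\zeta^-}\le\omega(T_i)(\tau-g_i)\le V_{\zeta^+}.$$
The Lipschitz condition gives $P(V_{\zeta^\pm}-V_0)=P\{\omega f(0\mid T)\zeta\}+O(r+\delta^2)$. So it suffices to show that $(P_n-P)(V_{\zeta^\pm}-V_0)=O(r)$.

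Consider the chain $0,\zeta_0,\dots,\zeta_N,\zeta^\pm$. Give level $k$ to the link ending at $\zeta_k$, and level $N$ to the last link. As $\zeta$ varies, there are at most $3\exp(2^{k+1}D)$ links of level $k$. Along each of them, the increment of $V$ is bounded by $B$ and has second moment $O(B\epsilon_k)$. By (A.2) with $t=12\cdot2^kD$, its centered sample average is
$$O\Big(\sqrt{\frac{BD\delta}n}+\frac{BD\delta}{n\epsilon_k}\Big)=O\Big(\frac r{\log n}\Big),$$
because $BD\delta/n\le Cs\delta^3\le C(r/\log n)^2$ and $\epsilon_k>r/2$. The total failure probability is at most $\sum_k6\exp(-10\cdot2^kD)=O(n^{-10})$. Summing over the $N+2$ links finishes the proof. $\square$

**Lemma 2.** *For each $j$ there is a random function $\ell_j$ on $\mathcal C_j$ with the following properties.*

*(a) $\sup|\hat m_j-m_j-\ell_j|=O(r)$, $\sup|\ell_j|=O(\delta)$, and $\ell_j$ has Lipschitz constant $O(\delta/\underline h)$.*

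*(b) Fix $O(n)$ bounded functions $V$ of $(\mathbf X,Y)$ for which $\bar V(x)=E(V\mid X_j=x)$ is Lipschitz. For each of them, both $P\{V\ell_j(X_j)\}$ and $P_n\{V\ell_j(X_j)\}$ equal $P_n\{\bar V(X_j)U_j\}+O(r)$.*

**Proof of Lemma 2.** Write $h=h_j$ and $\psi=\psi_{\tau_j}(\eta_{(j)})$, so that $E(\psi\mid X_j)=0$. Define
$$v_x(y)=\Big(1,\frac{y-x}h\Big)^T,\qquad k_x(y)=\frac1hK\Big(\frac{y-x}h\Big)v_x(y),$$
$$S_x=P\{q_j(0\mid X_j)k_x(X_j)v_x(X_j)^T\},\qquad W_x=P_n\{k_x(X_j)\psi\}.$$
By (D1), the length of $\mathcal C_j$ lies between two positive constants. So for every $x\in\mathcal C_j$, one half of the kernel window lies in $\mathcal C_j$, and the eigenvalues of $S_x$ lie in $[c,C]$. As functions of $x$, $S_x$ and $k_x$ have Lipschitz constants $O(h^{-1})$ and $O(h^{-2})$.

Divide $\mathcal C_j$ by a grid into $n^2$ equal intervals. Moving $x$ to an adjacent grid point changes $v_x$, $k_x$, $S_x$ and $W_x$ by $O(h^{-2}n^{-2})=O(r)$. Applying (A.2) at the grid points thus gives $\sup_x\|W_x\|=O(\delta)$.

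(a) Parametrize (1) by $\theta=(a-m_j(x),\,h\{b-\dot m_j(x)\})^T$, and let $M$ be a constant. For $|X_{ij}-x|=O(h)$, the $i$th residual is $Y_i-m_j(X_{ij})-t_i$ with $t_i=\theta^Tv_x(X_{ij})+O(h^2)$.

At each grid point $x$, apply Lemma 1 with $\omega$ a coordinate of $k_x$ and
$$\mathcal F=\{\theta^Tv_x\,I(k_x\ne0):\|\theta\|\le M\delta\}.$$
This class has nets of size $(C\delta/\epsilon)^2$, so we may take $B=C/\underline h$ and $D=\log n$. The tolerance $O(r)$ in Lemma 1 covers the values of $x$ between grid points. Thus, for all $x$ and all $\|\theta\|\le M\delta$, every subgradient of (1), divided by $nh$, equals
$$S_x\theta-W_x+O(r).$$
If $M$ is large, its inner product with $\theta$ is positive on $\|\theta\|=M\delta$, since $r=o(\delta)$. By convexity all minimizers lie inside this ball. At a minimizer some subgradient vanishes, so $\hat\theta=S_x^{-1}W_x+O(r)$.

Let $L(x,y)$ be the first coordinate of $S_x^{-1}k_x(y)$. Let $\ell_j$ interpolate $P_n\{L(x,X_j)\psi\}$ linearly between the grid points. The first two bounds in (a) follow. Between adjacent grid points, the difference quotient of $L(\cdot,y)$ is $O(h^{-2})$, and it vanishes for $y$ outside an interval of length $O(h)$. By (A.2), every slope of $\ell_j$ is $O(\delta/h)$.

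(b) For each grid interval, take the ramp function that rises linearly from 0 to 1 across it and is constant on either side. By (a), $\ell_j$ is a linear combination of these ramps and the constant 1, with coefficients of total absolute value $O(\delta/\underline h)$. Applying (A.2) to $V$ times each of these fixed functions gives
$$(P_n-P)\{V\ell_j(X_j)\}=O\big(\delta\underline h^{-1}\sqrt{\log n/n}\big)=O(\delta^2\underline h^{-1/2})=O(\delta^{3/2})=O(r).$$
Next, interchanging the integral and the sample average gives
$$P\{V\ell_j(X_j)\}=P_n\{A(X_j)\psi\}+O(r),\qquad A(y)=\int_{\mathcal C_j}L(x,y)\bar V(x)f_j(x)\,dx .$$
The function $A$ is bounded. If $y$ is at distance at least $Ch$ from the endpoints, then every $x$ contributing to the integral has
$$S_x=f_j(y)\,q_j(0\mid y)\operatorname{diag}\Big(1,\int u^2K(u)\,du\Big)+O(h),$$
and therefore $A(y)=\bar V(y)/q_j(0\mid y)+O(h)$. So $A(X_j)\psi-\bar V(X_j)U_j$ is bounded and centered, with second moment $O(h)$. By (A.2) and (A.1), its sample average is $O(h\delta+\delta^2)=O(r)$. $\square$

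**Lemma 3.** *Let $\mathbf u=(u_0,\dots,u_s,0,\dots,0)^T$ satisfy $\|\mathbf u\|_1\le\delta$, and let $g_i\in\partial\rho_\tau\{Y_i-\hat{\mathbf Z}_i^T(\mathbf w_o+\mathbf u)\}$. Uniformly in these choices,*
$$\frac1n\sum_i\hat Z_{ij}g_i=P_n\phi_j-(H\mathbf u)_j+O(r),\qquad0\le j\le p_n.\tag{A.3}$$

**Proof of Lemma 3.** By Lemma 2(a), (D4) and $\delta^2\le r$, the $i$th residual is $\eta_i-\zeta(\mathbf X_i)+O(r)$, where
$$\zeta(\mathbf X)=\mathbf Z^T\mathbf u+\sum_{k=1}^sw_{ok}\ell_k(X_k)=O(\delta).$$
Let $\mathcal F$ be the nonrandom class obtained by letting $\mathbf u$ vary and letting each $\ell_k$ range over all functions obeying the last two bounds of Lemma 2(a).

To build a net, round each $u_k$ to a multiple of $\epsilon/s$, which leaves $(Cs\delta/\epsilon)^{s+1}$ possibilities. As in Kolmogorov and Tikhomirov (1959), round each $\ell_k$ to multiples of $\epsilon$ at points spaced $\epsilon\underline h/\delta$ apart. Its first value has $O(\delta/\epsilon)$ possibilities, and each later value has $O(1)$ given the preceding one. These data determine $\zeta$ to within $O(\epsilon)$. Since $\log s\le\log n\le1/\underline h$, the logarithm of their number is $O\{s\delta/(\underline h\epsilon)\}$.

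Lemma 1 now applies with $\omega=Z_j$, $B=C$ and $D=Cs/\underline h$. Together with Lemma 2(b) for $V=Z_jq(0\mid\mathbf X)$, it gives
$$\frac1n\sum_iZ_{ij}g_i=P_n\{Z_j\psi_\tau(\eta)\}-(H\mathbf u)_j-\sum_{k=1}^sw_{ok}P_n\{\gamma_{jk}(X_k)U_k\}+O(r).$$
This is (A.3) for $j=0$. For $j\ge1$, note that $g_i=\psi_\tau(\eta_i)$ unless $|\eta_i|\le C\delta$. By (A.2), the latter happens for $O(n\delta)$ indices. Lemma 2, now with $V=\psi_\tau(\eta)$, gives
$$\frac1n\sum_i(\hat Z_{ij}-Z_{ij})g_i=P_n\{\psi_\tau(\eta)\ell_j(X_j)\}+O(\delta^2+r)=P_n\{\alpha_j(X_j)U_j\}+O(r).$$
Adding the two displays proves (A.3). $\square$

**Proof of Theorem 2.** By (A.1) and the condition on $\lambda$, we can choose a nonrandom $R=R_n$ with
$$\sqrt{s/n}=o(R),\qquad R=o(\lambda),\qquad\sqrt s\,R=o(\delta).$$
Let $\mathcal E=\{\mathbf u\in\mathbb R^{s+1}:\mathbf u^TH_1\mathbf u\le R^2\}$. Vectors and matrices are padded with zeros where necessary. In particular, $\mathbf c_n$ and $\Gamma_n$ have zero intercept entries.

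On $\mathcal E$ we have $\|\mathbf u\|=O(R)$ and $\|\mathbf u\|_1\le\delta$. For $1\le j\le s$, the weight $w_{oj}+u_j$ keeps its sign and exceeds $C_1\lambda$ in absolute value. By (C9), its penalty has derivative $(\mathbf c_n+\Gamma_n\mathbf u)_j+O(\delta^2)$.

By a subgradient of $\mathbf u\mapsto\mathcal Q_n(\mathbf w_o+\mathbf u)/n$ we mean a subgradient of its convex loss part plus the gradient of its penalty part. By (A.3), every such subgradient on $\mathcal E$ equals
$$(H_1+\Gamma_n)\mathbf u+\mathbf c_n-\bar{\boldsymbol\phi}+O(r)\quad\text{coordinatewise},\qquad\bar{\boldsymbol\phi}=P_n(\phi_0,\dots,\phi_s)^T.\tag{A.4}$$
Since $E(P_n\phi_j)^2\le C/n$ and $a_n=O(n^{-1/2})$, the last three terms have Euclidean norm $O_p(\sqrt{s/n})$.

(i) On the boundary of $\mathcal E$, the inner product of (A.4) with $\mathbf u$ is $R^2\{1+o_p(1)\}$ uniformly, because $b_n\to0$. So, with probability tending to one, the criterion decreases as one moves radially inward from any boundary point. Its minimum over $\mathcal E$ is then attained at an interior point $\hat{\mathbf u}$, where some subgradient vanishes. By (A.4) and (D4), $\|\hat{\mathbf u}\|=O_p(\sqrt{s/n})$. Set $\hat{\mathbf w}_n=\mathbf w_o+\hat{\mathbf u}$.

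(ii) By construction $\hat{\mathbf w}_n(2)=\mathbf 0$. It remains to show that $\hat{\mathbf w}_n$ is a local minimizer in all $p_n+1$ coordinates. For $\mathbf u\in\mathcal E$, the Cauchy–Schwarz inequality gives $|(H\mathbf u)_j|\le H_{jj}^{1/2}R$. Hence (A.3) is
$$O_p(\sqrt{p_n/n})+O(R)+O(r)=o_p(\lambda),$$
uniformly in $j$ and $\mathbf u$. For $\mathbf v$ supported on the indices $j>s$, convexity of the loss gives
$$\mathcal Q_n(\mathbf w_o+\mathbf u+\mathbf v)-\mathcal Q_n(\mathbf w_o+\mathbf u)\ge n\sum_{j>s}\{p_\lambda(|v_j|)-o_p(\lambda)|v_j|\}.$$
By (C8), for each large $n$ we have $p_\lambda(x)\ge c\lambda x$ for all sufficiently small $x\ge0$. So, with probability tending to one, the right side is nonnegative for all small $\mathbf v$. Since $\hat{\mathbf u}$ is an interior minimizer over $\mathcal E$, the claim follows.

(iii) For any local minimizer satisfying (i) and (ii), $\hat{\mathbf w}_n-\mathbf w_o$ lies in $\mathcal E$ with probability tending to one, and some subgradient (A.4) vanishes there. Subtract $\nu_j$ times coordinate $0$ of this equation from coordinate $j$. The intercept cancels and $|\nu_j|\le C$, so we obtain (6) with remainder $O(\sqrt s\,r)=o(n^{-1/2})$.

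Finally, $\mathbf e_n^T\Sigma_n^{-1/2}\boldsymbol\phi^*$ has mean zero and variance one, and is bounded by $C\sqrt s=o(\sqrt n)$. Lindeberg's condition therefore holds, and the normal limit follows from (6). $\square$

**Proof of the claim in Remark 3.** By (D2), the conditional density of $Y$ given $X_j=x$ is bounded below on a neighborhood of $m_j(x)$ of fixed width. Since $|m_j|\le C$,
$$m_j(x)\{\tau_j-\Pr(Y\le0\mid X_j=x)\}\ge c\,m_j(x)^2 .$$
Taking expectations gives $\tau_jEZ_j-E\{Z_jI(Y\le0)\}\ge c\,\lambda_{\min}(\Lambda_n)$ for every $j\ge1$. By the Cauchy–Schwarz inequality, the vectors $E\mathcal M$ and $E\{\mathcal MI(Y\le0)\}$ have norm at most $\lambda_{\max}(\Lambda_n)^{1/2}$. Hence $c\sqrt{p_n}\,\lambda_{\min}(\Lambda_n)\le2\lambda_{\max}(\Lambda_n)^{1/2}$, and (C6) implies $p_n=O(1)$. $\square$
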